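# A Short Proof of the Global Rate of Cubic Newton with Lazy Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Doikov, Chayti and Jaggi on the Cubic Newton method that keeps each Hessian for $m$ steps. On a non-convex problem, this method finds an approximate second-order stationary point in $\mathcal O(\sqrt m\,\varepsilon^{-3/2})$ iterations. We describe each phase of the method by one number, the cubic mean of its step lengths. This number bounds the Hessian error throughout the phase, the decrease of the objective, and both stationarity measures after the shortest step. The proof uses only elementary calculus and the power mean inequality. It keeps the original algorithm and assumptions, and it gives smaller constants.

## 1. Introduction

**Motivation.** Forming and factorizing a Hessian usually costs much more than computing a gradient, so it is natural to keep one Hessian for a *phase* of $m$ steps. Doikov et al. (2023, Theorem 3.1) proved that Cubic Newton, run in this way with regularization parameter $M=6mL$, has an iteration bound only $\sqrt m$ times the usual one. Here $L$ is the Lipschitz constant of the Hessian. If a Hessian costs $d$ gradient steps, the choice $m=d$ reduces the bound on the total work by a factor $\sqrt d$.

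The difficulty is that the Hessian error at a step depends on all earlier steps of the phase. A short step taken after long ones need not decrease the objective or end near a stationary point. The original proof therefore derives a progress inequality for every step, with a penalty for the distance to the snapshot. It then shows that the accumulated penalties can be absorbed.

However, the theorem asks for only one good iterate. We show that the shortest step of a suitable phase provides it, and that both parts of this machinery can be dropped.

**Related Work.** Reuse of the Hessian goes back to Shamanskii (1967), and the global analysis of cubic regularization to Nesterov and Polyak (2006). The proof of Doikov et al. (2023) has three stages:

1. Estimate the function value, gradient and curvature after one step (their Lemmas A.1–A.3).
2. Raise the last two estimates to the powers $3/2$ and $3$, separate mixed terms by convexity and Young's inequality, and merge the results (Theorem A.4).
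3. Bound the sum of cubed distances to the snapshot by induction, and absorb it (Lemma B.1 and Corollary B.2).

Later analyses in more general settings also balance per-step errors over a phase (Chayti et al., 2024; Doikov and Grapiglia, 2023, 2025; Kabgani, 2026). The most direct version we know is that of Doikov and Grapiglia (2025, Theorem 2.7). It replaces the induction by Hölder's inequality for the path length, retains stage 2, and treats the gradient only. Table 1 compares the closest proofs.

Our ingredients have precedents. Lemma 2.1 below is a form of stage 1, and we claim no novelty for it. Its reliance on local optimality conditions follows the literature on inexact steps (Doikov and Grapiglia, 2023, Lemmas 2.1–2.3; Cartis et al., 2025). Wang et al. (2018) control the total decrease and then select an iterate with short steps, in a setting where the Hessian error is bounded by the previous step length. Li and Lin (2022) compare the objective with one quadratic over a whole epoch of restarted accelerated gradient descent, and also select a short step.

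Uniform bounds on the error of an old Hessian are used by Adil et al. (2025) and Chen et al. (2025), whose different algorithms achieve a better dependence on $d$. These methods, like that of Li and Lin, enforce a bound on the movement of the iterates. Lazy Cubic Newton enforces none, and we read the appropriate scale from the finished phase.

| Proof | Young's inequality and merged one-step bound | Sum of cubed distances to the snapshot | Curvature guarantee |
|---|---|---|---|
| Doikov et al. (2023) | used | bounded by induction | yes |
| Doikov and Grapiglia (2023) | used | bounded by the same lemma | yes |
| Doikov and Grapiglia (2025) | used | bounded by Hölder | no |
| **This paper** | **not needed** | **does not arise** | yes |

*Table 1. Structure of the proofs. The second and third also cover finite-difference approximations, which we do not consider.*

**Contributions.**

- We prove all three bounds of Doikov et al. (2023, Theorem 3.1), replacing stages 2 and 3 by one averaging argument (Theorem 3.1). The whole proof consists of Appendices A and B.1.
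- We do not need the characterization of global minimizers of the non-convex cubic model, which the original proof imports from Nesterov and Polyak (2006).
- The constant in the iteration bound drops from $144\sqrt3$ to $16$, and the one in the eigenvalue bound from $648$ to $20$. An unfinished last phase needs no separate treatment.

**Notation.** We minimize a twice differentiable, possibly non-convex function $f:\mathbb R^d\to\mathbb R$ with $f\ge f^\star$. For a starting point $x_0$, put $\Delta:=f(x_0)-f^\star$. A fixed symmetric matrix $B\succ0$ defines the norms

$$
\|x\|:=\langle Bx,x\rangle^{1/2},\qquad
\|g\|_*:=\langle g,B^{-1}g\rangle^{1/2},\qquad
\|A\|:=\max_{\|x\|\le1}\|Ax\|_* .
$$

Our only further assumption is that, for some $L>0$,

$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb R^d. \tag{1}
$$

Negative curvature is measured by

$$
\xi(y):=\max\bigl\{0,\,-\lambda_{\min}\bigl(B^{-1/2}\nabla^2f(y)B^{-1/2}\bigr)\bigr\},
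$$

which is the least $c\ge0$ such that $\nabla^2f(y)\succeq-cB$.

## 2. One Lazy Cubic Step

Fix $M>0$ and write $\sigma:=M/6$. Given a current point $x$ and a snapshot $z$, the lazy step is $T_M(x,z):=x+s$, where $s$ is any global minimizer of

$$
\Omega(s):=\langle\nabla f(x),s\rangle+\tfrac12\langle\nabla^2f(z)s,s\rangle+\sigma\|s\|^3. \tag{2}
$$

We compare $\nabla^2 f(z)$ with the true Hessian along the entire step. A single number $\delta$ then accounts for both the age of the Hessian and the Taylor remainder.

> **Lemma 2.1.** Let $T=T_M(x,z)$ and $r=\|T-x\|$. Suppose that $\|\nabla^2f(y)-\nabla^2f(z)\|\le\delta$ for all $y$ on the segment $[x,T]$. Then
>
> $$f(x)-f(T)\;\ge\;\sigma r^3-\tfrac12\delta r^2, \tag{3}$$
>
> $$\|\nabla f(T)\|_*\le3\sigma r^2+\delta r,\qquad \xi(T)\le6\sigma r+\delta. \tag{4}$$

We will sum (3) over all steps and apply (4) to just one.

## 3. Global Complexity Bounds

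Let $\pi(k):=m\lfloor k/m\rfloor$. The method is the following.

> **Algorithm 1: Cubic Newton with Lazy Hessians** (Doikov et al., 2023)
>
> **Input:** $x_0\in\mathbb R^d$, an integer $m\ge1$, and $M>0$.
>
> **For** $k=0,1,\dots$, set $x_{k+1}=T_M(x_k,x_{\pi(k)})$.

To compute $x_1,\dots,x_{k+1}$, it updates the initial Hessian $t:=\lfloor k/m\rfloor$ times.

To a phase of $n\le m$ steps with lengths $r_1,\dots,r_n$, we attach the cubic mean

$$
\boxed{\;\rho:=\Bigl(\frac1n\sum_{i=1}^n r_i^3\Bigr)^{1/3}\;}
$$

The path traced during the phase has length at most $m\rho$. Hence, when $\sigma\ge mL$, the same value $\delta=\sigma\rho$ is valid in Lemma 2.1 for all of its steps. The average decrease per step is then at least $\sigma\rho^3/2$, so some phase has a small $\rho$. Its shortest step gives the iterate in the following theorem (see Appendix B.1).

> **Theorem 3.1.** Let $M=6\sigma\ge6mL$. For every $k\ge1$, Algorithm 1 has an iterate $x_j$ with $1\le j\le k$ such that
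>
> $$\|\nabla f(x_j)\|_*\le4\sigma\Bigl(\frac{2\Delta}{\sigma k}\Bigr)^{2/3},\qquad \xi(x_j)\le7\sigma\Bigl(\frac{2\Delta}{\sigma k}\Bigr)^{1/3}. \tag{5}$$
>
> In particular, let $M=6mL$. If $\|\nabla f(x_i)\|_*\ge\varepsilon>0$ for all $1\le i\le k$, then the numbers of iterations and of Hessian updates satisfy
>
> $$k\le\frac{16\sqrt{mL}\,\Delta}{\varepsilon^{3/2}},\qquad t\le\frac{16\sqrt L\,\Delta}{\sqrt m\,\varepsilon^{3/2}}. \tag{6}$$
>
> Moreover, for every $k\ge1$,
>
> $$\min_{1\le i\le k}\xi(x_i)\le\Bigl(\frac{20M^2\Delta}{k}\Bigr)^{1/3}. \tag{7}$$

Bounds (6) and (7) are the three assertions of the original theorem. The index $j$ is determined by the step lengths alone, so selecting $x_j$ requires no additional Hessian.

The gain in arithmetic cost follows as in Doikov et al. (2023). If one Hessian and its factorization cost $d$ gradient steps, the total cost is $(k+1)+d(t+1)$, and (6) gives the next statement.

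**Corollary 3.2.** *With $M=6mL$, a point with $\|\nabla f(x)\|_*\le\varepsilon$ is found at the cost of at most*

$$
1+d+16\Bigl(\sqrt m+\frac d{\sqrt m}\Bigr)\frac{\sqrt L\,\Delta}{\varepsilon^{3/2}}
$$

*gradient steps. The factor in parentheses equals $d+1$ at $m=1$ and attains its minimum $2\sqrt d$ at $m=d$.*

The original proof passes through an inequality that involves every iterate of a phase (Doikov et al., 2023, Corollary B.2). We do not need it, but it follows from our argument in a few lines, with $39$ and $14$ in place of $648$ and $72\sqrt2$.

**Corollary 3.3.** *Let $M\ge6mL$, let $a\ge 0$ be a multiple of $m$, and let $1\le n\le m$. Then*

$$
f(x_a)-f(x_{a+n})\;\ge\;\sum_{i=a+1}^{a+n}\max\Bigl\{\frac{\xi(x_i)^3}{39M^2},\;\frac{\|\nabla f(x_i)\|_*^{3/2}}{14\sqrt M}\Bigr\}.
$$

## 4. Discussion

**Conclusions.** The global rate of lazy Cubic Newton follows from the classical argument for Cubic Newton, with a phase in place of a step and the cubic mean in place of the step length. The parameter $m$ enters (5) in only one way: a path of $m$ steps is at most $m$ times as long as their cubic mean. This explains the choice of $M$ proportional to $mL$.

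The proof also uses little about the subproblem. It remains valid if each step is any local minimizer of (2) with $\Omega(s)\le0$.

**Directions for Future Work.** We have treated the global non-convex theorem only. The results of Doikov et al. (2023) on gradient regularization, local convergence and adaptive search are separate statements. It would be interesting to shorten the stochastic analysis of Chayti et al. (2024) in the same way. One obstacle is that $\rho$ depends on later steps of the phase, which complicates conditioning on the past.

## References

Adil, D., Bullins, B., Sidford, A., and Zhang, C. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

Cartis, C., Jerad, S., and Welzel, K. On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580, 2025.

Chayti, E. M., Jaggi, M., and Doikov, N. Unified convergence theory of stochastic and variance-reduced cubic Newton methods. *Transactions on Machine Learning Research*, 2024. arXiv:2302.11962.

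Chen, L., Liu, C., Luo, L., and Zhang, J. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488, 2025 (revised version).

Doikov, N., Chayti, E. M., and Jaggi, M. Second-order optimization with lazy Hessians. *ICML*, PMLR 202:8138–8161, 2023. arXiv:2212.00781.

Doikov, N. and Grapiglia, G. N. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

Doikov, N. and Grapiglia, G. N. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.

Kabgani, A. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819, 2026.

Li, H. and Lin, Z. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. arXiv:2201.11411, 2022.

Nesterov, Y. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

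Shamanskii, V. E. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19:118–122, 1967.

Wang, Z., Zhou, Y., Liang, Y., and Lan, G. A note on inexact condition for cubic regularized Newton's method. arXiv:1808.07384, 2018.

# Supplementary Material

## A. Proofs for Section 2

**Proof of Lemma 2.1.** Put $g=\nabla f(x)$, $H=\nabla^2f(z)$ and $s=T-x$. The function $\|\cdot\|^3$ is twice continuously differentiable. Its gradient at $s$ is $3rBs$, and its Hessian is $3rB+\frac3rBss^\top B\preceq6rB$ by Cauchy–Schwarz (both vanish if $s=0$). Hence the conditions $\Omega(s)\le\Omega(0)$, $\nabla\Omega(s)=0$ and $\nabla^2\Omega(s)\succeq0$ give, respectively,

$$
\langle g,s\rangle+\tfrac12\langle Hs,s\rangle\le-\sigma r^3,\qquad
\|g+Hs\|_*=3\sigma r^2,\qquad
H\succeq-6\sigma rB .
$$

Let $E_\tau:=\nabla^2f(x+\tau s)-H$, so that $\|E_\tau\|\le\delta$ for $0\le\tau\le1$. By Taylor's formula,

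$$
\begin{aligned}
f(T)-f(x)&=\langle g,s\rangle+\tfrac12\langle Hs,s\rangle+\int_0^1(1-\tau)\langle E_\tau s,s\rangle\,d\tau\;\le\;-\sigma r^3+\tfrac12\delta r^2,\\
\|\nabla f(T)\|_*&=\Bigl\|g+Hs+\int_0^1E_\tau s\,d\tau\Bigr\|_*\;\le\;3\sigma r^2+\delta r,\\
\nabla^2f(T)&=H+E_1\;\succeq\;-(6\sigma r+\delta)B. \qquad\square
\end{aligned}
$$

## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

Let $r_i:=\|x_i-x_{i-1}\|$. Split the steps $1,\dots,k$ into consecutive phases of $m$ steps, the last one possibly shorter.

Consider a phase with snapshot $x_a$ and steps $i=a+1,\dots,a+n$. Define $\rho\ge0$ by $\sum_i r_i^3=n\rho^3$. The power mean inequality gives

$$
\sum_i r_i\le n\rho,\qquad\sum_i r_i^2\le n\rho^2. \tag{8}
$$

By the first bound, every point of the polygonal path $x_a,x_{a+1},\dots,x_{a+n}$ lies within distance $n\rho$ of $x_a$. Since $nL\le\sigma$, assumption (1) shows that Lemma 2.1 applies to each step of the phase with $\delta=\sigma\rho$. Summing (3) and using the second bound in (8), we get

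$$
f(x_a)-f(x_{a+n})\;\ge\;\sigma\sum_i r_i^3-\frac{\sigma\rho}2\sum_i r_i^2\;\ge\;\frac\sigma2\,n\rho^3. \tag{9}
$$

Over all phases, the left-hand sides of (9) add up to $f(x_0)-f(x_k)\le\Delta$, and the lengths $n$ add up to $k$. So the phase with the smallest $\rho$ satisfies

$$
\rho^3\le\frac{2\Delta}{\sigma k}.
$$

Let $j$ be the index of its shortest step. Then $r_j\le\rho$, and (4) with $\delta=\sigma\rho$ gives

$$
\|\nabla f(x_j)\|_*\le4\sigma\rho^2,\qquad\xi(x_j)\le7\sigma\rho .
$$

This proves (5).

If $\|\nabla f(x_j)\|_*\ge\varepsilon$, the first bound in (5) yields $\varepsilon^{3/2}\le16\sqrt\sigma\,\Delta/k$. With $\sigma=mL$ and $t\le k/m$, we obtain (6). The second bound in (5) yields $\xi(x_j)^3\le686\,\sigma^2\Delta/k\le20M^2\Delta/k$, which is (7). $\square$

### B.2. Proof of Corollary 3.3

Keep the notation of (9) and put $u_i:=\max\{r_i,\rho\}$. Then $\sum_iu_i^3\le\sum_i(r_i^3+\rho^3)=2n\rho^3$. By (4), we have $\xi(x_i)\le7\sigma u_i$ and $\|\nabla f(x_i)\|_*\le4\sigma u_i^2$. Therefore (9) gives

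$$
f(x_a)-f(x_{a+n})\;\ge\;\frac\sigma4\sum_iu_i^3\;\ge\;\sum_i\max\Bigl\{\frac{\xi(x_i)^3}{1372\,\sigma^2},\;\frac{\|\nabla f(x_i)\|_*^{3/2}}{32\sqrt\sigma}\Bigr\}.
$$

Since $M=6\sigma$, we have $1372\,\sigma^2\le39M^2$ and $32\sqrt\sigma\le14\sqrt M$. $\square$
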